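\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sq}{\mathbb{S}^q}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Shallow and Deep ReLU Networks:\\ an Elementary Proof of the Mhaskar--Poggio Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mhaskar and Poggio on weighted uniform
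approximation by ReLU networks on $\RR^q$. A smooth function is written as an
integral of ReLU units, the domain of integration is cut into small cells, and on
each cell the absolute value is moved outside the integral. The result is an explicit
network, whose error is estimated without quadrature formulas, polynomial
approximation, probability or discrepancy theory. Under the original hypotheses we
obtain the rate $n^{-2\gamma/q}$, which implies the stated rate $n^{-\gamma/q}$.
The corresponding theorem for deep networks follows.
\end{abstract}

\section{Introduction}\label{sec:intro}

One explanation for the success of deep networks is that many functions of interest
are compositions of functions of few variables. A network with the same architecture
as the target can approximate the constituents one at a time, so that its size is
governed by their dimensions and not by the dimension of the input. Mhaskar and Poggio
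\cite{MP} made this explanation precise. Their main theorem on ReLU networks,
\cite[Theorem~3.1]{MP}, says that a function of smoothness $\gamma$ on $\RR^q$ can be
approximated by $n$ units with error $O(n^{-\gamma/q})$ in a weighted uniform norm.
Their theorem on deep ReLU networks, \cite[Theorem~4.1]{MP}, rests on it.

A proof has to answer two questions:
\begin{itemize}
\item why is a smooth function an integral of ReLU units?
\item how can this integral be replaced by $n$ units, uniformly in the input?
\end{itemize}
The first answer is nearly built into the definition of smoothness. The work lies in
the second. It is sketched in \cite{MP} by means of polynomial approximation on the
sphere, and carried out along those lines in \cite{M19}. It can also be obtained from
the approximation of zonoids by zonotopes \cite{BL,Mat,Bach,Sie}. In this paper we
answer it using only the case of equality in the triangle inequality. The one outside
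ingredient of the proof is the classical Funk--Hecke formula, with the completeness of
spherical harmonics, and it serves only to unwind the definition of smoothness. The
results of \cite{MP} on Gaussian networks are separate theorems, and we do not treat
them.

Section~\ref{sec:merge} describes the idea and its relation to earlier work. The
theorems for shallow and deep networks are stated in Sections~\ref{sec:shallow}
and~\ref{sec:deep}, and proved in Section~\ref{sec:proofs}. Two definitions in
\cite{MP} appear to contain misprints; in Section~\ref{sec:variants} we check that the
theorems hold with or without correcting them. Section~\ref{sec:concl} concludes. All
references to \cite{MP} are to the arXiv text.

\section{Merging of units}\label{sec:merge}

Sub-section~\ref{sec:motiv} explains the construction informally, and
Sub-section~\ref{sec:earlier} compares it with the known proofs.

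\subsection{Motivation}\label{sec:motiv}

As in \cite{MP}, a unit evaluates $|t|=t_++(-t)_+$. If the numbers
$\bu\cdot\bv_1,\dots,\bu\cdot\bv_m$ have a common sign and $a_1,\dots,a_m\ge0$, then
\[
\sum_k a_k|\bu\cdot\bv_k|=\Big|\bu\cdot\sum_k a_k\bv_k\Big| .
\]
Thus a group of units acts exactly as a single unit, unless the hyperplane $\bu^\perp$
separates their weights. Suppose that the weights lie on the unit sphere and that each
group has diameter at most $h$. In a group that is separated by $\bu^\perp$, with
$|\bu|=1$, every unit has output at most $h$. Moreover, all such groups lie in a belt
of width about $h$. Each of these two facts contributes a factor $h$ to the error.

\subsection{Earlier work}\label{sec:earlier}

We know of three kinds of argument in the literature for discretizing an integral of
ReLU units in the uniform norm.

The first is harmonic analysis. Mhaskar \cite{M19} obtains the error $O(n^{-2/q})$ for
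integrals with a continuous density on the sphere. He uses Marcinkiewicz--Zygmund
quadrature, summability operators, and relations between ultraspherical and Jacobi
polynomials. Polynomial quadrature is also a basic tool in the recent $L^2$ theory
\cite{LMSX}.

The second is random sampling. Independent sampling gives the order $n^{-1/2}$, which
falls short of $n^{-1/q}$ for $q=1$ and of $n^{-2/q}$ for $q\le3$. Bourgain and
Lindenstrauss \cite{BL} do better by sampling within the cells of a partition; for
versions in the language of networks see \cite{KB,M20}. These proofs need a
concentration inequality, and a net or chaining argument to control all inputs at once.

The third is discrepancy theory. Matou\v{s}ek \cite{Mat} and Siegel \cite{Sie} reach
the order $n^{-1/2-3/(2q)}$ for arbitrary finite measures, which for $q\ge2$ is better
than ours. The application of such results to ReLU networks is due to Bach \cite{Bach}.

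The ingredients of our proof have precedents. The partition of the sphere, and the
observation that only the cells cut by $\bu^\perp$ matter once barycenters are
preserved, are those of \cite{BL}. Sorting units by the sign of their coefficients and
replacing each cluster by its sum is the compression rule of Fotopoulos, Maragos and
Misiakos \cite[Algorithm~1 and Theorem~4]{FMM}, who prove for finite networks an error
bound of first order in the cluster radius. The passage to the sphere is from
\cite{Bach,MP}, and the use of the $K$-functional is standard. What we add is the
observation that this deterministic step alone proves the theorem of \cite{MP}, and
even gives the rate of \cite{M19}.

\section{Shallow networks}\label{sec:shallow}

We recall the smoothness classes of \cite{MP} in Sub-section~\ref{sec:classes}, and
state the main theorem in Sub-section~\ref{sec:relu}. Throughout, $q\ge1$ is an integer
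and $|\cdot|$ is the Euclidean norm. We write $A\lesssim B$ if $A\le cB$ with $c$
depending only on $\gamma$ and the dimensions involved.

\subsection{Smoothness classes}\label{sec:classes}

For a vector $\bx$ of any dimension let $\rho(\bx)=\sqrt{|\bx|^2+1}$, and for continuous
$f:\RR^q\to\RR$ let
\[
\|f\|_{w,q}=\sup_{\bx\in\RR^q}|f(\bx)|/\rho(\bx).
\]
The space $X_{w,q}$ consists of the continuous $f$ for which $f/\rho$ vanishes at
infinity. Let $\Sq$ be the unit sphere of $\RR^{q+1}$, with surface measure $\mu$ of
total mass $\omega_q$ (and $\omega_0=2$). For $f\in X_{w,q}$, the relation
\begin{equation}\label{eq:lift}
f(\bx)=\rho(\bx)\,(\cS f)\big((\bx,1)/\rho(\bx)\big),\qquad \bx\in\RR^q,
\end{equation}
determines an even continuous function $\cS f$ on $\Sq$, which vanishes on the equator
and satisfies $\|\cS f\|_\infty=\|f\|_{w,q}$.

Let $\{Y_{j,k}\}$ be a real orthonormal basis of $L^2(\mu)$ consisting of spherical
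harmonics, $j$ being the degree, and write $\widehat F(j,k)=\int FY_{j,k}\,d\mu$. Let
$p_j$ be the orthonormal polynomials for the weight $(1-t^2)^{q/2-1}$ on $[-1,1]$. The
coefficients of the kernel $|\bu\cdot\bv|$ are
\[
\lambda_j=\frac{\omega_{q-1}}{p_j(1)}\int_{-1}^1|t|\,p_j(t)(1-t^2)^{q/2-1}\,dt .
\]
The operator $\cD$ divides by these coefficients. Precisely, $g\in X_{w,q}$ is in the
domain of $\cD$ if there is a function $\cD g\in X_{w,q}$ with
\begin{equation}\label{eq:D}
\widehat{\cS g}(j,k)=\lambda_j\,\widehat{\cS\cD g}(j,k)
\qquad\text{for all even $j$ and all $k$}.
\end{equation}
(For the explicit multiplier printed in \cite{MP}, see Sub-section~\ref{sec:mult}.)
With the infimum taken over this domain, put
\begin{equation}\label{eq:K}
K_w(f,\delta)=\inf_g\big\{\|f-g\|_{w,q}+\delta\|\cD g\|_{w,q}\big\},\qquad
\|f\|_{w,\gamma,q}=\|f\|_{w,q}+\sup_{0<\delta<1}\frac{K_w(f,\delta)}{\delta^\gamma}.
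\end{equation}
The class $W_{w,\gamma,q}$ consists of the $f\in X_{w,q}$ with
$\|f\|_{w,\gamma,q}<\infty$.

\subsection{ReLU networks}\label{sec:relu}

Let $\cR_{n,q}$ be the set of functions
$\bx\mapsto\sum_{k=1}^n a_k|(\bx,1)\cdot\bw_k|$ with $a_k\in\RR$ and
$\bw_k\in\RR^{q+1}$. The last coordinate of $\bw_k$ is the bias. Since
$n^{-2\gamma/q}\le n^{-\gamma/q}$, the following statement contains
\cite[Theorem~3.1]{MP}.

\begin{theorem}\label{thm:shallow}
For every $\gamma>0$, every $f\in W_{w,\gamma,q}$ and every integer $n\ge1$, some
$P\in\cR_{n,q}$ satisfies
\begin{equation}\label{eq:main}
\|f-P\|_{w,q}\lesssim n^{-2\gamma/q}\,\|f\|_{w,\gamma,q}.
\end{equation}
\end{theorem}

\section{Deep networks}\label{sec:deep}

We now pass to compositions. Sub-section~\ref{sec:dag} fixes the notation, and
Sub-section~\ref{sec:deepapprox} gives the estimate.

\subsection{Functions on a DAG}\label{sec:dag}

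Let $\cG$ be a finite directed acyclic graph with node set $V$ and a single sink. A node
$v$ has $d(v)\ge1$ inputs, each of which is a coordinate of $\bx\in\RR^q$ or the output
of a predecessor. Put $d=\max_v d(v)$. A $\cG$-function is a family
$f=\{f_v:\RR^{d(v)}\to\RR\}_{v\in V}$. When each node $v$ evaluates $f_v$, the sink
computes a function of $\bx$, which we call $f^*$. Following \cite{MP}, we set
\[
\|f\|_{\cG,w}=\sum_{v\in V}\|f_v\|_{w,d(v)},\qquad
\|f\|_{\cG,w,\gamma}=\sum_{v\in V}\|f_v\|_{w,\gamma,d(v)} .
\]
We write $f\in\cG W_{w,\gamma}$ if $f_v\in W_{w,\gamma,d(v)}$ for all $v$, and
$P\in\cG\cR_n$ if $P_v\in\cR_{n,d(v)}$ for all $v$.

\subsection{Approximation by deep ReLU networks}\label{sec:deepapprox}

Part (a) below contains \cite[Theorem~4.1]{MP}, where $1\le\gamma\le2$ and the rate is
$n^{-\gamma/d}$. Part (b) spells out, for the weighted norm, the propagation of errors
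indicated in \cite{MP}.

\begin{theorem}\label{thm:deep}
Let $\gamma>0$, $f\in\cG W_{w,\gamma}$, and let $n\ge1$ be an integer.\\
{\rm (a)} Some $P\in\cG\cR_n$ satisfies
\[
\|f-P\|_{\cG,w}\lesssim n^{-2\gamma/d}\,\|f\|_{\cG,w,\gamma}.
\]
{\rm (b)} Suppose that every $f_v$ is Lipschitz continuous; this is automatic if
$\gamma\ge1$. Then the same $P$ satisfies $\|f^*-P^*\|_{w,q}\le Cn^{-2\gamma/d}$, where
$C$ depends only on $\cG$, $\gamma$, $\|f\|_{\cG,w,\gamma}$ and the Lipschitz constants.
\end{theorem}

Thus, for a fixed target, accuracy $\epsilon$ is reached with
$O(\epsilon^{-d/(2\gamma)})$ units. The exponent does not involve $q$.

\section{Proofs}\label{sec:proofs}

\subsection{Theorem~\ref{thm:shallow}.}\label{sec:pfshallow}

\noindent\textit{The integral.}
Let $g$ be in the domain of $\cD$ and put $H=\cS\cD g$, so that
$\|H\|_\infty=\|\cD g\|_{w,q}$. The Funk--Hecke formula \cite[Chapter~1]{DX} states that
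$\int|\bu\cdot\bv|\,Y_{j,k}(\bu)\,d\mu(\bu)=\lambda_jY_{j,k}(\bv)$. By Fubini's theorem
and \eqref{eq:D}, the even continuous functions $\cS g$ and
$\bu\mapsto\int|\bu\cdot\bv|H(\bv)\,d\mu(\bv)$ have the same coefficients, and so they
are equal. By \eqref{eq:lift},
\begin{equation}\label{eq:rep}
g(\bx)=\int_{\Sq}|(\bx,1)\cdot\bv|\,H(\bv)\,d\mu(\bv),\qquad\bx\in\RR^q .
\end{equation}

\medskip\noindent\textit{The network.}
Let $0<h<1$, and tile $\RR^{q+1}$ by a grid of half-open cubes of diameter $h$. The cubes
that meet $\Sq$ lie in the shell $1-h\le|\by|\le1+h$, whose volume is $\lesssim h$, so
there are $\lesssim h^{-q}$ of them. Intersect each with the sets $\{H\ge0\}$ and
$\{H<0\}$. This partitions $\Sq$ into at most $c_0h^{-q}$ Borel cells $A$, where
$c_0=c_0(q)$. Each cell has diameter at most $h$, and $H=s_A|H|$ on $A$ for a constant
$s_A=\pm1$. Define
\begin{equation}\label{eq:net}
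P(\bx)=\sum_A s_A\,|(\bx,1)\cdot\bw_A|,\qquad
\bw_A=\int_A\bv\,|H(\bv)|\,d\mu(\bv).
\end{equation}

\medskip\noindent\textit{The error.}
Fix $\bx$ and let $\bu=(\bx,1)/\rho(\bx)\in\Sq$. By \eqref{eq:rep} and \eqref{eq:net},
\[
\frac{g(\bx)-P(\bx)}{\rho(\bx)}
=\sum_A s_A\left\{\int_A|\bu\cdot\bv|\,|H(\bv)|\,d\mu(\bv)
-\left|\int_A(\bu\cdot\bv)\,|H(\bv)|\,d\mu(\bv)\right|\right\}.
\]
If $\bu\cdot\bv$ does not change sign on $A$, the term in braces is zero. If it does
change sign, then, since it varies by at most $h$ on $A$, the cell lies in the belt
$B=\{\bv\in\Sq:|\bu\cdot\bv|\le h\}$. The term in braces is then between $0$ and
$h\|H\|_\infty\mu(A)$. The cells are disjoint, and
$\mu(B)=2\omega_{q-1}\int_0^{\arcsin h}\cos^{q-1}\theta\,d\theta\le\pi\omega_{q-1}h$.
Therefore
\begin{equation}\label{eq:jackson}
\|g-P\|_{w,q}\le\pi\omega_{q-1}\,h^2\|H\|_\infty\lesssim h^2\|\cD g\|_{w,q}.
\end{equation}

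\medskip\noindent\textit{The choice of $h$ and $g$.}
If $f=0$ or $n\le c_0$, then \eqref{eq:main} holds with $P=0$. Otherwise let
$h=(c_0/n)^{1/q}<1$. By \eqref{eq:K} with $\delta=h^2$, there is $g$ with
$\|f-g\|_{w,q}+h^2\|\cD g\|_{w,q}\le2h^{2\gamma}\|f\|_{w,\gamma,q}$. Its network
\eqref{eq:net} has at most $n$ units, and \eqref{eq:jackson} gives
\[
\|f-P\|_{w,q}\lesssim\|f-g\|_{w,q}+h^2\|\cD g\|_{w,q}
\lesssim n^{-2\gamma/q}\|f\|_{w,\gamma,q}.
\]
This proves the theorem.\done

\subsection{Theorem~\ref{thm:deep}.}\label{sec:pfdeep}

For (a), apply Theorem~\ref{thm:shallow} to each $f_v$, use $d(v)\le d$, and add.

For (b), suppose first that $\gamma\ge1$ and $M=\|f_v\|_{w,\gamma,d(v)}>0$. For each
$\delta\in(0,1)$, \eqref{eq:K} provides $g_\delta$ with
$\|f_v-g_\delta\|_{w,d(v)}\le2M\delta$ and $\|\cD g_\delta\|_{w,d(v)}\le2M$. By
\eqref{eq:rep}, the $g_\delta$ have Lipschitz constants $\lesssim M$. They converge
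pointwise to $f_v$ as $\delta\to0$, so $f_v$ is Lipschitz continuous.

Now let $\epsilon=n^{-2\gamma/d}\le1$, and let $C$ denote constants of the kind allowed
in (b). By (a),
\[
|f_v(\bz)-P_v(\bz)|\le C\epsilon\rho(\bz),\qquad |P_v(\bz)|\le C\rho(\bz),
\qquad \bz\in\RR^{d(v)}.
\]
Fix $\bx$, and let $\by_v$ and $\bz_v$ be the input vectors at $v$ in the evaluation of
$f^*(\bx)$ and $P^*(\bx)$ respectively. We claim that at every node
\[
|P_v(\bz_v)|\le C\rho(\bx),\qquad |f_v(\by_v)-P_v(\bz_v)|\le C\epsilon\rho(\bx).
\]
Assume this for the predecessors of $v$, if there are any. Then
$\rho(\bz_v)\le C\rho(\bx)$ and $|\by_v-\bz_v|\le C\epsilon\rho(\bx)$. The first
inequality at $v$ follows at once, and the second follows from
\[
|f_v(\by_v)-P_v(\bz_v)|\le|f_v(\by_v)-f_v(\bz_v)|+|f_v(\bz_v)-P_v(\bz_v)|
\le C|\by_v-\bz_v|+C\epsilon\rho(\bz_v).
\]
By induction the claim holds at the sink, which proves (b).\done

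\section{Variants}\label{sec:variants}

The proofs above are complete as they stand. In this section we show that they cover the
other possible readings of the definitions in \cite[Section~5.1]{MP}, and that the inner
weights can be fixed in advance.

\subsection{The multiplier}\label{sec:mult}

The operator $\cD$ is introduced in \cite{MP} in order to invert the kernel
$|\bu\cdot\bv|$. This is what \eqref{eq:D} says, and it is how the operator is defined on
the sphere in \cite{M19}. The explicit formula printed in \cite{MP} differs slightly. To
compare the two, take the ultraspherical differential equation
\[
\big((1-t^2)^{q/2}p_j'\big)'=-j(j+q-1)(1-t^2)^{q/2-1}p_j,
\]
multiply by $t$, and integrate by parts twice on $[0,1]$. For even $j$ this gives
\[
\lambda_j=-\frac{2\omega_{q-1}\,p_j(0)}{(j-1)(j+q)\,p_j(1)} .
\]
This is not zero, because $p_j$ is even and has simple zeros; hence \eqref{eq:D}
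determines $\cD g$. The printed formula divides instead by $\tilde\lambda_0=1$ and by
$\tilde\lambda_j=(1-2/j)\lambda_j$ for $j=2,4,\dots$. As $\tilde\lambda_2=0$, we take it
to be a misprint.

Nevertheless, both theorems remain true if $\lambda_j$ is replaced by $\tilde\lambda_j$
in \eqref{eq:D}, with any solution $\cD g$ allowed. Let $H=\cS\cD g$, and consider its
Poisson integral
\[
H_r(\bu)=\frac1{\omega_q}\int_{\Sq}\frac{1-r^2}{|r\bu-\bv|^{q+1}}\,H(\bv)\,d\mu(\bv),
\qquad 0\le r<1 .
\]
It satisfies $\widehat{H_r}(j,k)=r^j\widehat H(j,k)$ and
$\|H_r\|_\infty\le\|H\|_\infty$. The fraction under the integral is $1+O(r)$ uniformly
for $r\le1/2$, so $\|H_r-H_0\|_\infty\lesssim r\|H\|_\infty$ for all $r$. Consequently
\[
\widetilde H=H+(\lambda_0^{-1}-1)H_0-2\int_0^1(H_r-H_0)\,\frac{dr}{r}
\]
is even and continuous, and $\|\widetilde H\|_\infty\lesssim\|\cD g\|_{w,q}$. Its
coefficients of even degree $j$ are those of $H$ multiplied by
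$\tilde\lambda_j/\lambda_j$. Thus \eqref{eq:rep} holds with $\widetilde H$ in place of
$H$, and the rest of Section~\ref{sec:proofs} is unchanged.

\subsection{The scale of smoothness}\label{sec:scale}

Formula \eqref{eq:K} is the one printed in \cite{MP}. By \eqref{eq:rep},
$\|g\|_{w,q}\lesssim\|\cD g\|_{w,q}$, and so $\delta\|f\|_{w,q}\lesssim K_w(f,\delta)$
for $0<\delta<1$. Hence $W_{w,\gamma,q}=\{0\}$ when $\gamma>1$. The range
$1\le\gamma\le2$ in \cite[Theorem~4.1]{MP} suggests that $\delta^2\|\cD g\|_{w,q}$ may
have been intended in the $K$-functional. On that more demanding reading, the class of
index $\gamma$ is our $W_{w,\gamma/2,q}$, with the same norm. Theorems~\ref{thm:shallow}
and~\ref{thm:deep}(a) then give exactly the rates $n^{-\gamma/q}$ and $n^{-\gamma/d}$
asserted in \cite{MP}.

\subsection{Fixed inner weights}\label{sec:fixed}

The networks of \cite{M19} have inner weights independent of the target, and coefficients
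linear in it. The estimate \eqref{eq:jackson} can be had with these properties as well.
Let $\by_k$ be the vertices of the grid in Sub-section~\ref{sec:pfshallow}, and
$\varphi_k\ge0$ the associated piecewise multilinear hat functions. Then
$\sum_k\varphi_k(\bv)=1$, $\sum_k\varphi_k(\bv)\by_k=\bv$, and $\varphi_k(\bv)=0$ unless
$\by_k$ is a vertex of the cube containing $\bv$. For $\bu,\bv\in\Sq$, the difference
\[
\sum_k\varphi_k(\bv)|\bu\cdot\by_k|-|\bu\cdot\bv|
\]
is therefore at most $h$ in absolute value. It vanishes if $|\bu\cdot\bv|>h$, since the
relevant numbers $\bu\cdot\by_k$ then have a common sign. Integrating against $H$, we see
that \eqref{eq:jackson} holds for
\[
P(\bx)=\sum_k\Big(\int_{\Sq}\varphi_kH\,d\mu\Big)\,|(\bx,1)\cdot\by_k| ,
\]
a network with $\lesssim h^{-q}$ nonzero terms.

\section{Conclusion}\label{sec:concl}

The ReLU theorems of \cite{MP} depend on one property of the activation function: it is
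linear on each side of the origin. Units with nearby weights can therefore be merged with
no error outside a thin belt, and the estimate holds for all inputs at once. The heavier
methods remain useful for purposes beyond these theorems, such as constructions from
samples of the target \cite{M19} and the optimal rates for general measures
\cite{Mat,Sie}.

\end{document}
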